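# Additive Propensity Scores Identify Every Missing Data DAG Without Self-Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graphical models of missing data, identification is usually decided for unrestricted propensity scores, although the scores are then fitted by regressions with few or no interactions. We ask which terms of those regressions are responsible for the selection bias that blocks identification. The complete data distribution is arbitrary, and each propensity score is a known link function applied to a sum of bounded terms. With main effects only, we show that the full law is globally identified if and only if no variable causes its own missingness. More generally, identification holds whenever three specific kinds of two-way interaction are absent around colluders. This condition is also necessary when the edges leaving colluding indicators belong to criss-cross structures, and it determines the unique largest identified sequential selection model containing all main effects other than self-censoring. Under a bounded-density condition, the full law is a Lipschitz function of the observed data law in total variation. We obtain root-$n$ weighting estimators for parametric scores, and univariate regression rates for smooth additive scores without smoothness of the complete data density.

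*Keywords:* Missing not at random, colluders, criss-cross structures, selection models, interactions, inverse probability weighting.

## 1 Introduction

When several variables are incomplete, the chance of recording one of them may depend both on the values of the others and on whether those were recorded. Missing data DAGs (mDAGs) describe such mechanisms by listing the parents of each missingness indicator (Mohan et al. 2013).

Without further assumptions, many of these models are not identified. The full law is identified exactly when the graph has no self-censoring edge $X_j\to R_j$ and no colluder $X_j\to R_k\leftarrow R_j$ (Bhattacharya et al. 2019; Nabi et al. 2020). A colluder together with the edge $X_k\to R_j$ forms a criss-cross, which also prevents identification of the complete data distribution (Nabi and Bhattacharya 2023; see Karvanen 2026 for extensions).

Guo and Nabi (2026) describe how such obstacles spread through a graph. Reweighting by one propensity score restricts the analysis to certain rows, and this selection can propagate until another score can no longer be recovered. Their intervention trees track the process for unrestricted scores. Their estimators, however, use parametric scores, and every score in their simulations is a logistic regression with main effects only. This contrast raises a question: how much of the obstruction remains for the regressions that are actually fitted, and which terms cause it?

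Existing remedies for colluders place conditions on the complete data distribution. Guo et al. (2023) treat the criss-cross model using exponential families with rank and completeness conditions. Tikka and Karvanen (2024) give a rank criterion for categorical variables, together with a conditional independence that a criss-cross violates. Restrictions on interactions also have a long history (Fay 1986). Additive nonignorable models use them along with refreshment samples or known margins (Hirano et al. 2001; Sadinle and Reiter 2019). Sequences of logistic regressions for the indicators were proposed by Ibrahim et al. (1999), with a parametric model for the data. We know of no global identification theorem for such sequences that allows colluders, leaves the data distribution arbitrary and uses no auxiliary information.

Our main result is that, for additive scores, self-censoring is the only obstacle. This holds for every mDAG and every complete data distribution, with no rank, completeness or genericity condition. It follows from a more general theorem that permits all interactions except three kinds located around colluders. That theorem contains the colluder-free identification result of Nabi et al. (2020), under positivity, as a special case. We also prove a converse: when the edges leaving colluding indicators are criss-crossed, each excluded interaction destroys identification on its own. The proof of identification is quantitative, and it yields estimators on graphs where intervention trees fail.

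Section 2 defines the models, and Section 3 explains the argument through examples. Section 4 states the identification results and Section 5 treats estimation. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Problem Setup and Notation

Let $X=(X_1,\dots,X_K)$, where $X_k$ takes values in a Borel set $\mathcal X_k\subseteq\mathbb R$ with at least two points. Categories are coded as numbers. The indicator $R_k$ equals one when $X_k$ is recorded, in which case $X_k^*=X_k$; otherwise $X_k^*={?}$. We write $p$ for the *target law* of $X$, $P$ for the *full law* of $(X,R)$, and $Q$ for the *observed data law* of $O=(X^*,R)$. For a pattern $r\in\{0,1\}^K$, $X_r$ denotes the recorded subvector.

An mDAG $\mathcal G$ assigns to each $R_k$ a set $\mathrm{pa}_{\mathcal G}(R_k)$ of parents among $X$ and $R$. We number the indicators so that $R_j\to R_k$ implies $j<k$, and put $\mathrm{ch}(j)=\{k:R_j\to R_k\}$. The indicator $R_j$ is *colluding* if $X_j\to R_k$ for some $k\in\mathrm{ch}(j)$. An edge $R_j\to R_k$ is *criss-crossed* if both $X_j\to R_k$ and $X_k\to R_j$ are present.

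Fix a twice continuously differentiable bijection $F:\mathbb R\to(0,1)$ with positive derivative. The logit, probit and complementary log-log links all give such functions. With $F_1=F$ and $F_0=1-F$, the missingness mechanism is

$$p_\eta(r\mid x)=\prod_{k=1}^K F_{r_k}\{\eta_k(x,r)\}. \tag{1}$$

Thus $\pi_k=F(\eta_k)$ is the propensity score of $R_k$. We call $\eta_k$ its *predictor*.

A *model formula* $\mathcal H=(\mathcal H_1,\dots,\mathcal H_K)$ lists the terms of the predictors. Each $\mathcal H_k$ is a family of subsets of $\mathrm{pa}_{\mathcal G}(R_k)$ that contains the empty set and all singletons and is closed under taking subsets. We require

$$\eta_k=\sum_{H\in\mathcal H_k}f_{k,H}, \tag{2}$$

where $f_{k,H}$ is any bounded measurable function of the variables in $H$.

The model $\mathcal M(\mathcal G,\mathcal H)$ consists of all full laws satisfying (1) and (2), with $p$ arbitrary. It is *additive* if every term has at most one variable. If all subsets are allowed, it is the usual nonparametric model with scores bounded away from zero and one. A quantity is *identified* if any two members of the model with the same $Q$ agree on it.

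## 3 Building Blocks for Identification

### 3.1 A single colluder

**Example 1** (Additive criss-cross). Let
$$\pi_1=F\{f_1(X_2)\},\qquad \pi_2=F\{f_2(X_1)+\gamma(1-R_1)\}.$$
Rows with $R_1=1$ identify $f_2$, and weighting by $\pi_2$ then identifies $P(X,R_1=1)$. The intervention on $R_2$ gives nothing more, because its weight cannot be evaluated when $R_1=0$.

Suppose that $P'$ has the same observed data law as $P$. Then $P'(x,R_1=0)=t(x_2)P(x,R_1=0)$, where $t$ is the ratio of the two nonresponse odds for $R_1$. If $\gamma'>\gamma$, agreement on the pattern $(0,1)$ forces $t<1$ almost surely. The pattern $(0,0)$ is then less probable under $P'$, which is a contradiction. By symmetry $\gamma'=\gamma$, and so $t=1$ and $P'=P$.

**Example 2** (One interaction). Allowing $R_1$ to interact with $X_1$ restores the known non-identifiability (Nabi and Bhattacharya 2023). Take binary variables with $\Pr(X_1=X_2\mid X_2)=3/4$ under both of the following laws.

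- Under $P$, let $\Pr(X_2=1)=5/8$ and $\pi_1=\pi_2=1/2$.
- Under $P'$, let $\Pr(X_2=1)=9/16$, and let $\pi_1$ equal $3/7$ at $X_2=0$ and $5/9$ at $X_2=1$. Let $\pi_2=1/2$ if $R_1=1$, and $\pi_2=(1+2X_1)/4$ otherwise.

The two laws agree on $\{R_1=1\}$. Both give the pattern $(0,1)$ mass $3/32$ at $X_2=0$ and $5/32$ at $X_2=1$, and both give $(0,0)$ mass $1/4$.

### 3.2 Opposing shifts

Removing the interaction between $R_j$ and $X_j$ is not enough when $R_j$ has several children.

**Example 3** (Two children). Let $R_1\to R_2$ and $R_1\to R_3$ be criss-crossed, with finite state spaces. Suppose two positive laws agree on $\{R_1=1\}$ and have the same $Q$. Suppose also that, when $R_1=0$, the second law raises $\eta_2$ and lowers $\eta_3$ by constants. Put $\Delta=\eta_1'-\eta_1$.

Given $X$ and $R_1=0$, the pattern $(0,1,0)$ becomes more probable. To compensate, each $x_2$ needs some $x_3$ with $\Delta(x_2,x_3)>0$. The pattern $(0,0,1)$ becomes less probable, so each $x_3$ needs some $x_2$ with $\Delta(x_2,x_3)<0$.

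A checkerboard of signs meets both requirements. An additive function $u(x_2)+v(x_3)$ cannot, since $\min u+\max v$ would be both positive and negative. Identification therefore also depends on interactions in the score of $R_1$ itself.

## 4 Identification Results

We call the following two-way interactions *obstructive* at a colluding indicator $R_j$:

- **(a)** $\{X_a,X_b\}\in\mathcal H_j$, with $a,b$ distinct elements of $\mathrm{ch}(j)$;
- **(b)** $\{R_j,X_a\}\in\mathcal H_k$ for some $k$, with $a\in\{j\}\cup\mathrm{ch}(j)$;
- **(c)** $\{R_j,R_a\}\in\mathcal H_k$ for some $k$, with $a\in\mathrm{ch}(j)$.

A model is *unobstructed* if it has no self-censoring edge and no obstructive interaction. This can be checked by inspecting the pairs in the formula.

**Theorem 1** (Identification). *In every unobstructed model $\mathcal M(\mathcal G,\mathcal H)$, the full law is identified.*

If there are no colluders, the theorem places no restriction on the formula. If there are no interactions, it places no restriction on colluders.

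**Corollary 2** (Additive scores). *For the additive model on any mDAG, the following are equivalent: the target law is identified; the full law is identified; the graph has no self-censoring edge.*

**Example 4** (Propagating selection). In Figure 1(c) of Guo and Nabi (2026), with their numbering, the scores are
$$\pi_1(X_4,R_2),\quad \pi_2(X_1,R_3,R_4),\quad \pi_3(X_4,R_4),\quad \pi_4(X_1,X_2).$$
Their intervention strategy fails because selection on $R_4$ propagates through $R_2$. The only colluding indicator is $R_4$. The only possible obstructive pairs are $\{R_4,X_4\}$ in $\pi_3$ and $\{R_4,R_3\}$ in $\pi_2$. Once terms containing these pairs are dropped, the full law is identified, with every other term unrestricted.

**Necessity.** None of the three kinds of interaction can be removed from the definition.

**Theorem 3** (Converse). *Suppose that $\mathcal G$ has no self-censoring edge, that every edge from a colluding indicator to another indicator is criss-crossed, and that each $\mathcal X_k$ has at least eight points. For every $F$ and every formula $\mathcal H$, the following are equivalent: the target law is identified; the full law is identified; $\mathcal H$ has no obstructive interaction.*

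The theorem applies to any DAG on the indicators when each indicator may depend on all variables other than its own. In particular, it covers sequential selection models.

**Corollary 4** (Largest identified sequential model). *Let $\mathcal G$ have the edges $R_j\to R_k$ for all $j<k$ and $X_a\to R_k$ for all $a\ne k$, with state spaces as in Theorem 3. A formula identifies the target law if and only if all of its terms are contained in*

$$\eta_k=f_k(X_{<k})+\sum_{a>k}f_{ka}(X_{<k},X_a)+\sum_{j<k}(1-R_j)\,g_{kj}(X_{<j}), \tag{3}$$

*where $X_{<k}=(X_1,\dots,X_{k-1})$.*

**The role of boundedness.** Bounded terms in (2) imply positivity. Positivity alone is not a sufficient substitute, even for linear predictors.

**Proposition 5** (Unbounded terms). *For every $F$, there is an mDAG without self-censoring, on an eight-level variable $X_1$ and counts $X_2,X_3$, that admits two full laws with the following properties. Their predictors are additive, and linear in the counts. Their scores are almost surely bounded away from zero and one. They have the same observed data law and different target laws.*

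**Stability.** Write $\|\cdot\|_{\rm TV}$ for the total variation norm. We use the following condition:

$$p\text{ has a density in }[L^{-1},L]\text{ with respect to some product probability measure.}\tag{4}$$

It holds for some $L$ whenever $p$ is positive on a finite product space.

**Theorem 6** (Lipschitz stability). *Let $P,P'$ belong to an unobstructed model, with predictors bounded in absolute value by $B$, and let $p$ satisfy (4). Then*

$$\|P'-P\|_{\rm TV}+\max_{k,r}\|\eta'_k(\cdot,r)-\eta_k(\cdot,r)\|_{L^1(p)}\le C\,\|Q'-Q\|_{\rm TV},$$

*where $C$ depends only on $K,F,B,L$.*

Recovering the full law is thus a well-posed inverse problem, even with continuous variables and nonparametric terms.

## 5 Estimation Procedure

We observe $n$ independent copies of $O$, with empirical measure $P_n$.

### 5.1 Parametric propensity scores and functionals of the target law

Let $\eta_k=\theta^T\phi_k(X,R)$, where each coordinate of the known vector $\phi_k$ has the form (2). Write $p_\theta(r\mid x)$ for the mechanism, and set $w_r(x;\theta)=p_\theta(r\mid x)/p_\theta(\mathbf 1\mid x)$. At the true parameter, complete cases weighted by $w_r$ reproduce the distribution observed in pattern $r$. This gives estimating functions of the kind used by Rotnitzky and Robins (1997):

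$$\Psi_{r,z}(O;\theta)=\mathbb I(X_r\le z)\{\mathbb I(R=\mathbf 1)\,w_r(X;\theta)-\mathbb I(R=r)\},\qquad r\ne\mathbf 1. \tag{5}$$

The inequality is coordinatewise. For $r=\mathbf 0$ there is no $z$, and the first factor is one. Scores are evaluated only on complete cases, so no selection sets are needed.

A fixed finite set of these equations might lose global identification. Following Domínguez and Lobato (2004), we use all of them:

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \sum_{r\ne\mathbf 1}\int\{P_n\Psi_{r,z}(O;\theta)\}^2\,d\Phi_r(z), \tag{6}$$

where $\Phi_r$ is the standard normal law with the dimension of $X_r$. We estimate a mean $\psi=\mathbb E\,g(X)$ by
$$\hat\psi=P_n\{\mathbb I(R=\mathbf 1)g(X)/p_{\hat\theta}(\mathbf 1\mid X)\}.$$

Regard $\Psi$ as an element of the Hilbert space $\mathbb H=\bigoplus_{r\ne\mathbf 1}L^2(\Phi_r)$. Let $D$ be the derivative of $\theta\mapsto\mathbb E\Psi(O;\theta)$ at the true value $\theta_0$, and let $D^*$ be its adjoint.

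**Theorem 7** (Asymptotic normality). *Suppose the model is unobstructed, $\theta_0$ is interior to a compact convex set $\Theta$, and $\mathbb E g(X)^2<\infty$. Suppose the regressors are not collinear, in the sense that $b^T\phi_k(X,R)=0$ almost surely for all $k$ implies $b=0$. Then $\theta_0$ is the only zero of $\mathbb E\Psi(O;\theta)$, and $D^*D$ is nonsingular. The estimators $\hat\theta$ and $\hat\psi$ are asymptotically linear, and hence jointly asymptotically normal at rate $\sqrt n$, with influence functions*

$$\varphi(O)=-(D^*D)^{-1}D^*\Psi(O;\theta_0)$$

*and*

$$\frac{\mathbb I(R=\mathbf 1)g(X)}{p_{\theta_0}(\mathbf 1\mid X)}-\psi-\mathbb E\{g(X)\nabla_\theta\log p_{\theta_0}(\mathbf 1\mid X)\}^T\varphi(O).$$

Uniqueness of the root and nonsingularity are commonly assumed in such results. Here both follow from the formula and the absence of collinearity.

### 5.2 Nonparametric additive propensity scores

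**Corollary 8** (Univariate rate). *Consider the additive model on an mDAG without self-censoring, with $\mathcal X_k=[0,1]$. Suppose all terms are bounded by $B$, the terms involving $X$ have Hölder norm of order $s>0$ at most $B$, and the Lebesgue density of $X$ lies in $[L^{-1},L]$. There is an estimator $\hat\eta$ such that, uniformly over this class,*

$$\mathbb E\max_{k,r}\int|\hat\eta_k(x,r)-\eta_k(x,r)|\,dx\le C\,n^{-s/(2s+1)}.$$

This is the rate of univariate regression with complete data. The target density need not be smooth.

## 6 Discussion

Propagating selection can prevent the recovery of unrestricted propensity scores. Our results show that, without self-censoring, any resulting failure of identification requires one of three kinds of interaction. An analyst whose graph admits no intervention tree can therefore keep every edge and state which interactions are assumed absent.

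That assumption needs substantive support. It depends on the link, and the data cannot always check it: in each counterexample used for Theorem 3, one of the two indistinguishable laws is additive.

Some questions remain open. Corollary 2 is complete for all graphs, but for general formulas we have proved necessity only on the graphs of Theorem 3. We do not control how the stability constant grows with $K$. The criterion (6) need not be convex, the estimator in Corollary 8 is a theoretical construction, and we have not studied efficiency or finite-sample performance.

## Appendix

Appendix A proves the inequality behind all the positive results and derives identification and stability from it. Appendix B constructs the counterexamples. Appendix C proves the estimation results.

## A Proofs of identification and stability

### A.1 The main inequality

Fix an unobstructed pair $(\mathcal G,\mathcal H)$. Also fix any law $P$ of $(X,R)$ with $P(R=r\mid X)\ge\sigma>0$ for all $r$. This law need not be related to the predictors below. Let $q\in\{1,\infty\}$, and assume (4) if $q=1$. For functions of $x$, $\|\cdot\|$ denotes the $L^q(p)$ norm.

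A *history* is a binary vector $h=(h_1,\dots,h_{j-1})$ with $1\le j\le K+1$. It *hides* $X_i$ if $h_i=0$. Its two extensions are written $h0$ and $h1$. For a function $g(x,r)$, put
$$\|g\|_h=\max\{\|g(\cdot,r)\|:r\text{ extends }h\}.$$
On $\{R=r\}$,
$$\mathbb E(g\mid O)=\frac{\mathbb E_p\{g(X,r)P(r\mid X)\mid X_r\}}{\mathbb E_p\{P(r\mid X)\mid X_r\}}.$$
Hence, in each pattern, conditioning on $O$ multiplies the norm by at most $\sigma^{-1}$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K,F,B,\sigma$, and on $L$ if $q=1$.

**Lemma 9.** *Let $h$ have length $j-1$. For $k\ge j$, let $\eta_k,\eta'_k$ have the form (2) and be bounded by $B$. Let $\nu(x)$ satisfy $|\log\nu|\le B$. Suppose none of these functions depends on a variable hidden by $h$. Put*

$$\Delta_k=\eta'_k-\eta_k,\qquad \lambda_k=\frac{F_{r_k}(\eta'_k)}{F_{r_k}(\eta_k)},\qquad \Lambda=\nu\prod_{k\ge j}\lambda_k .$$

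*Then*

$$\|\nu-1\|+\sum_{k\ge j}\|\Delta_k\|_h\le C\,\|\mathbb E(\Lambda\mid O)-1\|_h .$$

**Proof.** We use downward induction on $j$, for all $B$ at once. If $j=K+1$, then $\Lambda=\nu$ is a function of the observed variables and the claim is immediate.

Let $j\le K$ and $\varepsilon=\|\mathbb E(\Lambda\mid O)-1\|_h$. Evaluate $\eta_j$ and $\eta_j'$ at $h$, and define
$$\nu_1=\nu\,\frac{F_1(\eta_j')}{F_1(\eta_j)},\qquad t=\frac{F_0(\eta'_j)/F_1(\eta'_j)}{F_0(\eta_j)/F_1(\eta_j)} .$$
Then $\Lambda=\nu_1\prod_{k>j}\lambda_k$ on $h1$, and $\Lambda=\nu_1t\prod_{k>j}\lambda_k$ on $h0$. The induction hypothesis for $h1$ gives

$$\|\nu_1-1\|+\sum_{k>j}\|\Delta_k\|_{h1}\le C\varepsilon. \tag{7}$$

If $k>j$ and $k\notin\mathrm{ch}(j)$, then $\Delta_k$ does not depend on $r_j$, so $\|\Delta_k\|_{h0}\le C\varepsilon$ as well. Moreover, $|\nu-1|\le C(|\nu_1-1|+|\Delta_j|)$. It therefore remains to bound $\|\Delta_j\|$, and $\|\Delta_k\|_{h0}$ for $k\in\mathrm{ch}(j)$.

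**Case 1: $R_j$ is not colluding.** Put $\Lambda_0=t\prod_{k\in\mathrm{ch}(j)}\lambda_k$. The preceding bounds give $\|\Lambda-\Lambda_0\|_{h0}\le C\varepsilon$, and so $\|\mathbb E(\Lambda_0\mid O)-1\|_{h0}\le C\varepsilon$.

There is no self-censoring and $R_j$ is not colluding, so neither $t$ nor any child's predictor depends on $x_j$. Apply the induction hypothesis to $h0$, with $t$ in place of $\nu$ and with both predictors of every non-child replaced by zero. This gives
$$\|t-1\|+\sum_{k\in\mathrm{ch}(j)}\|\Delta_k\|_{h0}\le C\varepsilon.$$
Since $|\Delta_j|\le C|t-1|$, this case is complete.

**Case 2: $R_j$ is colluding.** For $k\in\mathrm{ch}(j)$, put
$$\delta_k=\Delta_k|_{r_j=0}-\Delta_k|_{r_j=1}.$$
Only terms containing $R_j$ contribute to $\delta_k$. The formula is closed under subsets and has no interaction of type (b) or (c). Hence $\delta_k$ does not depend on $x_j$, or on $x_a$ or $r_a$ for $a\in\mathrm{ch}(j)$. By (7), it suffices to bound $\|\Delta_j\|$ and each $\|\delta_k\|_{h0}$.

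On $h0$, define
$$\Lambda_0=t\prod_{k\in\mathrm{ch}(j)}\frac{F_{r_k}(\eta_k+\delta_k)}{F_{r_k}(\eta_k)} .$$
On this history $\eta_k'=\eta_k+\delta_k+\Delta_k|_{r_j=1}$, so (7) again gives $\|\Lambda-\Lambda_0\|_{h0}\le C\varepsilon$.

Replace $(\Delta_j,\delta)$ in $\Lambda_0$ by $\tau(\Delta_j,\delta)$, and integrate the derivative over $\tau\in[0,1]$. The derivative of $\log F_1$ is positive, and those of $\log F_0$ and $\log(F_0/F_1)$ are negative. All three are bounded away from zero and infinity in absolute value on compact sets. We obtain functions $\alpha(x,r)$ and $\beta_k(x,r)$, with values in $[c,C]$, such that

$$e:=\mathbb E(\Lambda_0-1\mid O)=\mathbb E\Big\{-\alpha\Delta_j+\sum_{k\in\mathrm{ch}(j)}(2R_k-1)\beta_k\delta_k\ \Big|\ O\Big\},\qquad \|e\|_{h0}\le C\varepsilon. \tag{8}$$

For $S\subseteq\mathrm{ch}(j)$ and $N\subseteq\{j+1,\dots,K\}\setminus\mathrm{ch}(j)$, let $r(N,S)$ be the extension of $h0$ whose zeros after position $j$ are $N\cup S$. Put $\delta_k^N(x)=\delta_k\{x,r(N,S)\}$, which does not depend on $S$.

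*Step 1: bounding $\delta_k^\emptyset$.* Let $Z$ collect the variables that are neither hidden by $h0$ nor indexed by $\mathrm{ch}(j)$. Each $\delta_k^\emptyset$ is a function of $Z$. Put $d(Z)=\sum_k|\delta_k^\emptyset|$.

Fix $S\subseteq\mathrm{ch}(j)$ and let $T=\mathrm{ch}(j)\setminus S$. Let $E_S$ be the event that $\{k:\delta_k^\emptyset<0\}=S$. There is no interaction of type (a), so
$$\Delta_j=u(X_T,Z)+v(X_S,Z)$$
with $u$ and $v$ bounded. To obtain this decomposition, fix the hidden variables, on which $\Delta_j$ does not depend, at arbitrary values and group the terms of (2).

In pattern $r(\emptyset,S)$ the observed variables are $(X_T,Z)$, and $(2r_k-1)\delta_k=|\delta_k|$ on $E_S$. In pattern $r(\emptyset,T)$ they are $(X_S,Z)$, and $(2r_k-1)\delta_k=-|\delta_k|$ on $E_S$. For functions $g(x)$, define

$$Ag=\frac{\mathbb E\{\alpha g\mid X_T,Z,R=r(\emptyset,S)\}}{\mathbb E\{\alpha\mid X_T,Z,R=r(\emptyset,S)\}},\qquad \bar Ag=\frac{\mathbb E\{\alpha g\mid X_S,Z,R=r(\emptyset,T)\}}{\mathbb E\{\alpha\mid X_S,Z,R=r(\emptyset,T)\}} .$$

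These operators are positive and bounded on $L^q(p)$. They fix functions of $Z$ and commute with multiplication by them. Also $Au=u$ and $\bar Av=v$.

Evaluating (8) in the two patterns gives, on $E_S$,

$$u+Av\ge cd-\xi_1,\qquad \bar Au+v\le-cd+\xi_2. \tag{9}$$

Here $\xi_1(X_T,Z)$ and $\xi_2(X_S,Z)$ are constant multiples of $|e|$ in the respective patterns. Apply $A$ to the second inequality and subtract the result from the first. With $\xi=\xi_1+A\xi_2$, we get
$$u-A\bar Au\ge2cd-\xi\quad\text{on }E_S,\qquad\|\xi\|\le C\varepsilon.$$

We now use the familiar fact that a bounded function cannot have a uniform drift along a Markov chain. Apply $(A\bar A)^i$ and average over $i=0,\dots,m-1$. The left side telescopes, giving

$$2c\,d\,\mathbb I(E_S)\le\frac{2\sup|u|}{m}+\frac1m\sum_{i=0}^{m-1}(A\bar A)^i\xi. \tag{10}$$

We claim that $\|(A\bar A)^i\xi\|\le C\|\xi\|$ uniformly in $i$. For $q=\infty$, both operators are contractions. For $q=1$, condition (4) places all conditional densities of $p$ in $[L^{-2},L^2]$. Since $\xi\ge0$ is a function of $(X_T,Z)$,
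$$\bar A\xi\le C\,\mathbb E_p(\xi\mid X_S,Z)\le CL^4\,\mathbb E_p(\xi\mid Z).$$
Both operators fix the last expression, so it bounds $(A\bar A)^i\xi$ for every $i\ge1$. This proves the claim.

Take norms in (10), let $m\to\infty$, and sum over $S$. The result is $\|d\|\le C\varepsilon$.

*Step 2: bounding $\Delta_j$.* In pattern $r(\emptyset,\emptyset)$, both $\Delta_j$ and $d$ are functions of the observed variables. Hence (8) gives $c|\Delta_j|\le|e|+Cd$, and so $\|\Delta_j\|\le C\varepsilon$.

*Step 3: bounding $\delta_k^N$ for $N\ne\emptyset$.* We use induction on $|N|$. Put
$$\gamma_k^N=\sum_{N'\subseteq N}(-1)^{|N\setminus N'|}\delta_k^{N'}.$$
By this induction, $\|\delta_k^N-\gamma_k^N\|\le C\varepsilon$.

A term $H$ contributes to $\gamma_k^N$ only if it contains every $R_a$ with $a\in N$. Such a term cannot contain $X_a$ for $a\in N$, since $R_a$ would then be colluding and $\{R_a,X_a\}$ would be of type (b). Therefore $\gamma_k^N$ is a function of the variables observed in $r(N,S)$, for every $S$.

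On the event that $\{k:\gamma_k^N<0\}=S$, evaluating (8) in pattern $r(N,S)$ gives
$$c\sum_k|\gamma_k^N|\le|e|+C\,\mathbb E\Big(|\Delta_j|+\sum_k|\delta_k^N-\gamma_k^N|\ \Big|\ O\Big).$$
The right side has norm at most $C\varepsilon$. Summing over $S$ bounds $\gamma_k^N$, and hence $\delta_k^N$. This completes Case 2. ∎

### A.2 Consequences

**Proof of Theorem 1.** Let $P$ and $P'$ have the same observed data law. Equality on complete cases gives $dp'=\nu\,dp$, where

$$\nu(x)=p_\eta(\mathbf 1\mid x)/p_{\eta'}(\mathbf 1\mid x). \tag{11}$$

For the empty history, the function $\Lambda$ of Lemma 9 is then $dP'/dP$. Thus $\mathbb E(\Lambda\mid O)=dQ'/dQ=1$. The lemma with $q=\infty$ gives $\nu=1$ and $\eta'=\eta$ almost surely. ∎

**Proof of Corollary 2.** Without self-censoring the additive model is unobstructed, so Theorem 1 applies. Identification of the full law implies that of the target law.

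If $X_k\to R_k$, let $X_k$ take two values. Probabilities $(1/2,1/2)$ with scores $(1/2,1/2)$ give the same observed data as probabilities $(2/3,1/3)$ with scores $(3/8,3/4)$. Make all other variables independent and all other scores constant, in the same way under both laws. ∎

**Proof of Theorem 6.** Define $\nu$ by (11), and $\Lambda$ as in Lemma 9 for the empty history. Let $P''$ be the finite measure $\Lambda\,dP$, and let $Q''$ be its image under $(X,R)\mapsto O$.

The measure $P''$ has mechanism $p_{\eta'}$ and the same complete-case part as $P$. Both $P''$ and $P'$ are obtained from their complete-case parts by multiplying by the bounded function $p_{\eta'}(r\mid x)/p_{\eta'}(\mathbf 1\mid x)$. Consequently
$$\|P''-P'\|_{\rm TV}\le C\|Q-Q'\|_{\rm TV},\qquad\text{and so}\qquad\|Q''-Q\|_{\rm TV}\le C\|Q-Q'\|_{\rm TV}.$$

Since $dQ''/dQ=\mathbb E(\Lambda\mid O)$, Lemma 9 with $q=1$ bounds $\|\nu-1\|$ and every $\|\Delta_k(\cdot,r)\|$ by $C\|Q-Q'\|_{\rm TV}$. The same bound follows for $\|P''-P\|_{\rm TV}=\mathbb E|\Lambda-1|$. The triangle inequality completes the proof. ∎

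## B Proofs of non-identification

### B.1 A construction by flows

Let $X_1=(U_2,U_3)$ range over the eight-point set $\mathcal U=\{-1,0,1\}^2\setminus\{(0,0)\}$. Let $Y=(X_2,X_3)$ range over a countable set $\mathcal Y$. Choose $\zeta:\mathcal Y\to\mathbb R\setminus\{0\}$ with finitely many values. Put $\delta_2=1$, and choose $\delta_3(y_2,r_2)\in\{-1,1\}$. For $\epsilon,M>0$, consider the predictors

$$\eta_1=0,\quad\eta_k=MU_k;\qquad\eta_1'=-\epsilon\zeta(Y),\quad\eta_k'=MU_k+(1-R_1)\delta_k\qquad(k=2,3). \tag{12}$$

A *cell* is a value of $(X_2^*,X_3^*)$ arising from some $y\in\mathcal Y$. Fixing $y$, an index $k\in\{2,3\}$ and the value of the other indicator determines two cells, one for each value of $r_k$. Draw an arc between them, directed toward the cell with $r_k=1$ if $\delta_k=1$, and away from it otherwise.

A cell is a *source* if it arises from some $y$ with $\zeta(y)>0$. It is a *sink* if it arises from some $y$ with $\zeta(y)<0$. A cell may be both.

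**Lemma 10.** *Suppose that, for some finite $\ell$, every cell can be reached from a source and can reach a sink, each by a directed path with fewer than $\ell$ arcs. Then there are $\epsilon,M$ and distinct target laws, positive on $\mathcal U\times\mathcal Y$, for which the two mechanisms (12) give the same observed data law.*

**Proof.** Put
$$t(y)=\frac{F_0\{-\epsilon\zeta(y)\}/F_1\{-\epsilon\zeta(y)\}}{F_0(0)/F_1(0)},$$
so that $t-1$ has the sign of $\zeta$. Let $\mathbf e_z$ be the unit vector of cell $z$ in the space $\ell^1$ over cells. For $x=(u,y)$, define
$$V_x=\sum_{r_2,r_3}\big\{t(y)\,p_{\eta'}(r_2,r_3\mid x,R_1=0)-p_\eta(r_2,r_3\mid x,R_1=0)\big\}\,\mathbf e_{z(y,r_2,r_3)},$$
where $z(y,r_2,r_3)$ is the resulting cell.

It suffices to find a positive probability mass function $p$ with $\sum_xp(x)V_x=0$. Indeed, set $p'(x)=p(x)F(0)/F\{-\epsilon\zeta(y)\}$. The two full measures agree on $\{R_1=1\}$. Their observed parts on $\{R_1=0\}$ differ by $F_0(0)\sum_xp(x)V_x=0$. In particular $p'$ has total mass one, and $p'\ne p$ because $\zeta\ne0$.

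We rescale each $V_x$ by a positive number to obtain $\tilde V_x$.

- If $u_2,u_3\ne0$, divide by $|t(y)-1|$. As $M\to\infty$, both indicators become deterministic. Thus $\tilde V_x\to\operatorname{sign}\{\zeta(y)\}\,\mathbf e_z$ for the corresponding cell $z$.
- If $u_k=0$, the other indicator becomes deterministic as $M\to\infty$. Divide by $|F(\delta_k)-F(0)|$, with $\delta_k$ evaluated at that limiting value. As $M\to\infty$ and then $\epsilon\to0$, we have $\tilde V_x\to\mathbf e_{z'}-\mathbf e_z$ for the corresponding arc $z\to z'$.

These limits include $\mathbf e_z$ for every source, $-\mathbf e_z$ for every sink, and the vector of every arc. The four coefficients of $V_x$ depend on $x$ only through finitely many values. We can therefore choose $\epsilon$ small, and then $M$ large, so that every $\tilde V_x$ is within $1/(2\ell)$ of its limit.

By the path assumption, each of $\mathbf e_z$ and $-\mathbf e_z$ is a sum of at most $\ell$ limit vectors. Hence, for every $b\in\ell^1$, there are $a_x\ge0$ with
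$$\sum_xa_x\le\ell\|b\|_1,\qquad\Big\|b-\sum_xa_x\tilde V_x\Big\|_1\le\tfrac12\|b\|_1.$$
Repeating this for the successive remainders represents $b$ exactly, with nonnegative summable coefficients. The rescaling factors take finitely many values, so the same is true with $V_x$ in place of $\tilde V_x$.

Take any positive summable $p_0$, and represent $b=-\sum_xp_0(x)V_x$ as $\sum_xa_xV_x$ in this way. Normalizing $p_0+a$ gives the required $p$. ∎

### B.2 Applications

**Proof of Theorem 3.** By Theorem 1, it is enough to show that any obstructive interaction prevents identification of the target law. Relabel its colluding indicator as $R_1$. The criss-cross assumption supplies all main effects used below. For the interaction $\{R_1,X_1\}$, use Example 2. In the remaining cases, apply Lemma 10 with $\mathcal Y=\{0,1\}^2$.

*Type (a): $\{X_2,X_3\}\in\mathcal H_1$.* Take $\delta_3=-1$ and $\zeta(y)=(-1)^{y_2+y_3}$. Every cell containing "?" is both a source and a sink. Every other cell lies on a path
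$$(?,y_3)\to(y_2,y_3)\to(y_2,?).$$

*Type (b): $\{R_1,X_2\}\in\mathcal H_3$.* The two children are distinct because there is no self-censoring. Take $\delta_3=1-2y_2$ and $\zeta(y)=y_2+y_3-3/2$. The source $(?,?)$ reaches every cell through
$$(?,?)\to(y_2,?)\qquad\text{and}\qquad(?,?)\to(?,y_3)\to(y_2,y_3),$$
where the arc into $(?,y_3)$ arises from $y=(0,y_3)$. Every cell except $(1,1)$ is a sink, and there is an arc $(1,1)\to(1,?)$.

*Type (c): $\{R_1,R_2\}\in\mathcal H_3$.* Take $\delta_3=1-2r_2$ and $\zeta(y)=2y_3-1$. Every cell lies on a path
$$(?,?)\to(?,y_3)\to(y_2,y_3)\to(y_2,?),$$
which starts at a source and ends at a sink.

In each case, (12) uses only main effects and the stated interaction. To embed the example in $\mathcal G$, set all other predictors to zero and give all other variables fixed independent laws. If a state space is larger than needed, partition it into the required number of nonempty Borel sets and draw the value within each set from a fixed law. These operations preserve equality of the observed data laws and inequality of the target laws. ∎

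**Proof of Corollary 4.** Theorem 3 applies, every $R_j$ with $j<K$ is colluding, and $\mathrm{ch}(j)=\{j+1,\dots,K\}$. A term of $\eta_k$ contains no obstructive pair in exactly two situations. Either it has no indicator and at most one $X_a$ with $a>k$, or it has exactly one indicator $R_j$ and no $X_a$ with $a\ge j$. These are the terms of (3). ∎

**Proof of Proposition 5.** In Lemma 10, take
$$\mathcal Y=\{(m,m),(m+1,m):m=0,1,\dots\},\qquad\delta_3=-1,\qquad\zeta(y)=y_2-y_3-\tfrac12.$$
Each $(?,m)$ is a source, each $(m,?)$ is a sink, and $(?,?)$ is both. Every cell other than $(?,?)$ lies on a path $(?,y_3)\to(y_2,y_3)\to(y_2,?)$, so the lemma applies. The predictors (12) are additive, and linear in the counts. They take finitely many values on the support, which gives positivity. ∎

## C Proofs of the estimation results

**Proof of Theorem 7.** Put $\bar\Psi(\theta)=\mathbb E\Psi(O;\theta)$ and $\Lambda_\theta=w_R(X;\theta)/w_R(X;\theta_0)$. The function $\Lambda_\theta$ has the form in Lemma 9, with $\nu$ given by (11), and it equals one when $R=\mathbf 1$. By the absence of collinearity, $b\mapsto\max_{k,r}\|b^T\phi_k(\cdot,r)\|_{L^\infty(p)}$ is a norm. The lemma therefore gives a constant $C_0$ such that

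$$|\theta-\theta_0|\le C_0\|\mathbb E(\Lambda_\theta\mid O)-1\|_\infty\qquad(\theta\in\Theta). \tag{13}$$

We also have
$$\bar\Psi_{r,z}(\theta)=\mathbb E\{\mathbb I(R=r,X_r\le z)(\Lambda_\theta-1)\}.$$
This is right-continuous in $z$, and lower orthants determine finite signed measures. Hence $\bar\Psi(\theta)=0$ in $\mathbb H$ implies $\mathbb E(\Lambda_\theta\mid O)=1$, and (13) gives $\theta=\theta_0$.

In the same way, $Db=0$ implies $\mathbb E(b^T\nabla\Lambda_{\theta_0}\mid O)=0$. The second derivatives of $\Lambda_\theta$ are bounded, so the right side of (13) at $\theta=\theta_0+\tau b$ is then $O(\tau^2)$. This forces $b=0$. Thus $D^*D$ is nonsingular.

The map $\Psi$ and its derivative are bounded and Lipschitz in $\theta$, uniformly in $O$. At a fixed $\theta$, their empirical means have mean squared error $O(1/n)$ in $\mathbb H$. By compactness, $\Psi_n=P_n\Psi$ and its derivative $D_n$ converge uniformly on $\Theta$ in probability. The continuous function $\|\bar\Psi\|_{\mathbb H}$ has a unique zero, so $\hat\theta$ is consistent.

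With probability tending to one, $\hat\theta$ is interior and satisfies $D_n(\hat\theta)^*\Psi_n(\hat\theta)=0$. Moreover,
$$\Psi_n(\hat\theta)=\Psi_n(\theta_0)+\{D+o_p(1)\}(\hat\theta-\theta_0),\qquad D_n(\hat\theta)=D+o_p(1),$$
and $\|\Psi_n(\theta_0)\|_{\mathbb H}=O_p(n^{-1/2})$. Solving gives $\hat\theta-\theta_0=P_n\varphi+o_p(n^{-1/2})$.

Finally, expand $\hat\psi$ about $\theta_0$. The derivative of its summand has expectation $-\mathbb E\{g(X)\nabla_\theta\log p_{\theta_0}(\mathbf 1\mid X)\}$, and the second derivative is bounded by a constant times $|g(X)|$. This yields the second influence function. The central limit theorem gives joint normality. ∎

**Proof of Corollary 8.** We use a minimum distance construction in the manner of Birgé (1983) and Yatracos (1985). Constants may now also depend on $s$.

A Hölder ball of order $s$ on $[0,1]$ has log covering number at most $C\epsilon^{-1/s}$ in the supremum norm (van der Vaart and Wellner 1996, Theorem 2.7.1). Our class of predictors therefore contains an $\epsilon$-net $\eta^1,\dots,\eta^J$ with $\log(2J)\le C\epsilon^{-1/s}$ for $\epsilon\le1$. Let $\rho$ denote the loss in the statement.

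Let $\mathcal Q_i$ be the set of observed data laws generated by $\eta^i$ and a target density in $[L^{-1},L]$. This set is convex, because $Q$ is linear in $p$. By Theorem 6, the total variation distance between $\mathcal Q_i$ and $\mathcal Q_l$ is at least $c\rho(\eta^i,\eta^l)$.

All these laws have a common finite dominating measure. Hahn–Banach separation in its $L^1$ space gives functions $g_{il}=-g_{li}$ of $O$, bounded by one, such that
$$\inf_{Q'\in\mathcal Q_i}Q'g_{il}-\sup_{Q'\in\mathcal Q_l}Q'g_{il}\ge c\rho(\eta^i,\eta^l).$$
Define
$$T_i=\max_l\Big\{\inf_{Q'\in\mathcal Q_i}Q'g_{il}-P_ng_{il}\Big\},$$
and let $\hat\eta$ be a net point minimizing $T_i$. The separation inequality gives $T_i+T_l\ge c\rho(\eta^i,\eta^l)$.

Let $\eta^{i_0}$ be within $\epsilon$ of the true predictors. The true $Q$ is then within $C\epsilon$ of $\mathcal Q_{i_0}$ in total variation, so
$$c\rho(\hat\eta,\eta^{i_0})\le2T_{i_0}\le C\epsilon+2\max_l|(P_n-Q)g_{i_0l}|.$$
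By Hoeffding's inequality, the last maximum has expectation at most $C\{\log(2J)/n\}^{1/2}$. Taking $\epsilon=n^{-s/(2s+1)}$ proves the bound. ∎
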